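# Bootstrapping rank estimators and generalised medians without smoothing

Claude

*Autonomous unpublished manuscript*

## Summary

Like the sample median, rank estimators and multivariate medians minimise non-differentiable criteria, and it has been thought that they too must be smoothed before the bootstrap can achieve second-order accuracy. We show that for a large class of them this is unnecessary. Consider an estimator of a fixed-dimensional parameter that minimises a convex $V$-statistic, and assume moment, population smoothness and Cramér conditions. If the projection of its estimating function on to one observation is Lipschitz in $p$th mean, for some $1<p\leqslant2$, then one-sided calibrated percentile intervals for a linear function of the parameter have coverage error $O(n^{-p/2+\epsilon})$ for every $\epsilon>0$. For smooth densities and nondegenerate models, the error is $O(n^{-1+\epsilon})$ for Wilcoxon regression, for the Hodges–Lehmann estimator under symmetry, and for the spatial and Oja medians, even in two dimensions. In these examples a percentile-$t$ method attains the same rate. The threshold is exact, in that second-order accuracy can fail when $p=1$.

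*Some key words*: Bootstrap; Calibrated percentile method; Coverage error; Edgeworth expansion; Oja median; Percentile-$t$; Rank regression; Spatial median.

## 1. Introduction

For smooth statistics, the percentile-$t$ and calibrated percentile methods reduce one-sided coverage error from order $n^{-1/2}$ to order $n^{-1}$ (Hall, 1986, 1992; Beran, 1987). A method whose error is $o(n^{-1/2})$ is called second-order accurate. Such refinements are available for Studentised $U$-statistics (Helmers, 1991) and for regression $M$-estimators with smooth scores (Lahiri, 1992). The most familiar robust estimators, however, are not smooth.

For the sample median the refinement is lost (Falk & Kaufmann, 1991; Hall & Martin, 1991). The usual remedy is to smooth either the criterion (Horowitz, 1998) or the resampling distribution (Ho & Lee, 2005). Brown et al. (2001) regarded the difficulty as common to rank methods, especially in several dimensions, where inliers had been found to distort bootstrap approximations for the bivariate spatial and Oja medians (Brown et al., 1997). They proposed a smoothing operation with no tuning constant, and established coverage error $o(n^{-1/2})$ for the resulting univariate median. Their stated objective was a treatment of general, multivariate rank methods.

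The results known to us for unsmoothed rank estimators are of first order. Helmers & Hušková (1994) studied multivariate $U$-quantiles, and Subbotin (2007) obtained bounds no better than about $n^{-1/2}$ for a class of rank regressions. Closest to our viewpoint is Arcones (1995), who showed that the accuracy of the bootstrap distribution of a scalar $U$-quantile is governed by the local variance of its first Hoeffding projection.

The present paper gives a general criterion for second-order accuracy of coverage, in the presence of any fixed number of nuisance parameters. Smoothness of the objective function turns out to be irrelevant. What is needed is a little smoothness, on average, of the projected estimating function. The jump that occurs for the univariate median is just too severe. The point singularities of the bivariate medians are not, and in Wilcoxon-type methods the averaging over pairs has already supplied enough smoothing.

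We describe the methods in § 2 and state the main result in § 3. Examples are treated in § 4, and the borderline case in § 5. The longer proofs are in the Appendix.

## 2. Convex estimators and bootstrap limits

Let $X,X_1,\ldots,X_n$ be independent with distribution $P$. Let $\rho(x_1,\ldots,x_m;\theta)$ be measurable, symmetric in the $x$'s, and finite and convex in $\theta\in\mathbb R^k$. Define $\hat\theta$ to be any measurable minimiser of

$$S(\theta)=n^{-m}\sum_{i_1=1}^n\cdots\sum_{i_m=1}^n\rho(X_{i_1},\ldots,X_{i_m};\theta),$$

with an arbitrary value if there is none. Terms with repeated indices are retained, so that $\hat\theta$ is the true parameter of the resampling distribution. The quantity of interest is a fixed nonzero linear function $\theta^\circ$ of $\theta$.

We use the ordinary bootstrap, resampling the $X_i$ with replacement, and take the number of resamples to be infinite. Let $\hat q(\beta)$ be the $\beta$-quantile of the bootstrap distribution of $\hat\theta^{*\circ}$, and let $\hat q^*(\beta)$ be its analogue computed from a resample. The calibrated percentile upper limit is

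$$\hat u_\alpha=\hat q(\hat\beta),\qquad\hat\beta=\inf[\beta:\mathrm{pr}^*\{\hat\theta^\circ\leqslant\hat q^*(\beta)\}\geqslant\alpha].$$

For the percentile-$t$ method we Studentise by the bootstrap interquartile range, $\hat s=\hat q(\frac34)-\hat q(\frac14)$. The upper limit is $\hat v_\alpha=\hat\theta^\circ-\hat s\hat y$, where $\hat y$ is the bootstrap $(1-\alpha)$-quantile of $(\hat\theta^{*\circ}-\hat\theta^\circ)/\hat s^*$. The ratio may be defined arbitrarily when $\hat s^*=0$. Neither method involves a bandwidth or a density estimator.

## 3. Theoretical properties

Let $\psi$ be a symmetric measurable subgradient of $\rho$ with respect to $\theta$, and define its projection

$$\psi_1(x,\theta)=E\{\psi(x,X_2,\ldots,X_m;\theta)\}.$$

The following conditions are to hold for $\theta,\theta'$ in a neighbourhood of the true value $\theta_0$.

(C1) For all $i_1,\ldots,i_m$, not necessarily distinct, $\|\psi(X_{i_1},\ldots,X_{i_m};\theta)\|$ is bounded by a variable that does not depend on $\theta$ and has all moments finite.

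(C2) For a positive definite matrix $A$, the mean $E\{\psi_1(X,\theta)\}$ equals $A(\theta-\theta_0)$, plus a quadratic form in $\theta-\theta_0$, plus $O(\|\theta-\theta_0\|^{1+p})$. The matrix $E\{\psi_1(X,\theta)\psi_1(X,\theta_0)^{\rm T}\}$ equals an affine function of $\theta$ plus $O(\|\theta-\theta_0\|^p)$. If $m\geqslant2$, then $E\{\psi(X_1,X_1,X_3,\ldots,X_m;\theta)\}$ is Lipschitz.

(C3) Cramér's condition holds: $\limsup_{\|\tau\|\to\infty}|E\exp\{i\tau^{\rm T}\psi_1(X,\theta_0)\}|<1$.

(C4) For a constant $C$,

$$E\|\psi_1(X,\theta)-\psi_1(X,\theta')\|^p\leqslant C\|\theta-\theta'\|^p.$$

Conditions (C1)–(C3) are of a conventional type, and (C4) is the substantive one. It allows $\psi$ to be discontinuous, and even $\psi_1$ need not be continuous. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\sigma^2$ for the asymptotic variance of $n^{1/2}\hat\theta^\circ$.

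**Theorem 1.** *Assume* (C1)–(C4) *for some $1<p\leqslant2$, and let $\epsilon>0$.*

(a) *There are constants $a_1,a_2$ such that, uniformly in $x$,*

$$\mathrm{pr}\{n^{1/2}(\hat\theta^\circ-\theta_0^\circ)\leqslant\sigma x\}=\Phi(x)+n^{-1/2}(a_1+a_2x^2)\phi(x)+O(n^{-p/2+\epsilon}).$$

(b) *Uniformly for $\alpha$ in compact subsets of $(0,1)$,*

$$\mathrm{pr}(\theta_0^\circ\leqslant\hat u_\alpha)=\alpha+O(n^{-p/2+\epsilon}).$$

(c) *If the conditions hold for every $1<p<2$, then, with the same uniformity, $\mathrm{pr}(\theta_0^\circ\leqslant\hat u_\alpha)$ and $\mathrm{pr}(\theta_0^\circ\leqslant\hat v_\alpha)$ both equal $\alpha+O(n^{-1+\epsilon})$.*

The bounds extend to equal-tailed intervals by subtraction. Apart from $\epsilon$, the rate in (c) is the one familiar for the sample mean. We do not claim that the exponent in (b) is best possible for $1<p<2$.

Part (b) does not say that the bootstrap estimates distributions to second order. The calibrated level contains a random error whose size may reach $n^{-p/4}$, and this is never of smaller order than $n^{-1/2}$. The theorem holds because, in a coverage probability, the linear contribution of that error cancels and only its square remains. There is therefore no conflict with the inlier effects described by Brown et al. (1997).

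## 4. Rank estimators and generalised medians

First consider regression, with $X=(U,Y)$ and $Y=\theta_0^{\rm T}U+V$. The covariate $U$ has all moments finite, and $V$ is independent of $U$ with density $f$. Put $r_i=Y_i-\theta^{\rm T}U_i$, and consider these kernels:

(a) $\rho=|r_1-r_2|$, giving Wilcoxon regression (Hettmansperger & McKean, 1998);

(b) $\rho=|r_1+r_2|$, giving signed-rank regression, and the Hodges–Lehmann estimator when $U\equiv1$;

(c) $\rho=(r_1^2+r_2^2)^{1/2}$, the smoothing operation of Brown et al. (2001) applied to median regression;

(d) $\rho=|r_1|^\gamma$ with $1<\gamma<2$, giving $L_\gamma$ regression.

In (a) assume that $\mathrm{var}(U)$ is nonsingular. In (b)–(d) assume that $E(UU^{\rm T})$ is nonsingular and $f$ is symmetric.

Next consider location in dimension $k\geqslant2$, where $X$ has density $f$ and $\theta_0$ solves $E\{\psi_1(X,\theta)\}=0$:

(e) $\rho=\|x_1-\theta\|$, giving the spatial median;

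(f) $\rho=|\det(x_1-\theta,\ldots,x_k-\theta)|$, giving the median of Oja (1983).

In (f) assume that $f(\theta_0)>0$. Terms with repeated indices vanish in (a) and (f). In (b) and (c) they are included as in § 2.

**Theorem 2.** *In each example, suppose that $f$ and its first three derivatives are continuous, bounded and integrable, and that $A$ is nonsingular. In* (d) *and* (f)*, suppose further that $f$ is a Schwartz function. Then* (C1)–(C4) *hold for every $1<p<2$, except in* (d)*, where they hold for every $1<p<\gamma$.*

Thus both methods have coverage error $O(n^{-1+\epsilon})$ in (a)–(c), (e) and (f). In (d) the calibrated percentile method is second-order accurate however close $\gamma$ is to $1$.

*Proof.* Condition (C1) is clear. Translating the variables of integration moves $\theta$ into the densities. This shows that the two means in (C2) have three bounded derivatives near $\theta_0$.

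Let $\Delta$ denote $|y-\theta^{\rm T}u|$ in regression and $\|x-\theta\|$ in location. Then $\mathrm{pr}(\Delta\leqslant h)=O(h^{k_0})$, with $k_0=1$ and $k_0=k$ respectively. We claim that, for $i=1,2$, the $i$th $\theta$-derivatives of $\psi_1$ are $O(1+\Delta^{b-i})$, up to a polynomial factor in $\|u\|$ or $\|x\|$. Here $b$ is any number in $(0,1)$ in (a)–(c), $b=\gamma-1$ in (d), and $b=0$ in (e) and (f).

In (a) and (b), $\psi_1$ is an average of the error distribution function, and the derivatives are bounded. In (c) they are bounded by integrals of $(\Delta^2+v^2)^{-i/2}$ against a bounded density. Cases (d) and (e) are explicit. In (f), put

$$N(v,\theta)=E|\det(v,X_2-\theta,\ldots,X_k-\theta)|.$$

This is homogeneous of degree one in $v$. It is smooth for $v\neq0$, because rotations of $v$ and shifts of $\theta$ can be transferred to $f$. Since $\psi_1=-\nabla_vN+\nabla_\theta N$, evaluated at $v=x-\theta$, the claim follows.

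Consider an increment of size $h$ in $\theta$, conditioning on $U$ in the regression case. When $b>0$, $\psi_1$ is continuous, so in every case its increment is of order

$$h^bI(\Delta\leqslant2h)+h(1+\Delta^{b-1})I(\Delta>2h).$$

Its remainder after a linear Taylor term is of order

$$h(1+\Delta^{b-1})I(\Delta\leqslant2h)+h^2(1+\Delta^{b-2})I(\Delta>2h).$$

In regression $h$ is here multiplied by $1+\|U\|$, which is harmless. If $1<p<\min(2,b+k_0)$, then $p(1-b)<k_0$. The $p$th moment of the first expression is then $O(h^p)$, and so is the mean of the second, even when weighted by $\|\psi_1(X,\theta_0)\|$. This gives (C4) and the rest of (C2).

In (a)–(d), $\psi_1(X,\theta_0)$ is a function of $U$, with nonsingular second moment matrix, multiplied by an independent, absolutely continuous scalar. Conditioning on $U$ and applying the Riemann–Lebesgue lemma gives (C3).

In (f), $f$ is bounded below on a ball about $\theta_0$, so $N(v,\theta_0)-c\|v\|$ is convex for some $c>0$. Hence $\nabla_vN(\cdot,\theta_0)$ maps the unit sphere on to a hypersurface with nonvanishing curvature. For small $s$, the map $\omega\mapsto\psi_1(\theta_0+s\omega,\theta_0)$ is a small smooth perturbation of its negative, and has the same property. Given $\|X-\theta_0\|=s$, the characteristic function of $\psi_1(X,\theta_0)$ therefore tends to zero (Stein, 1993, Ch. VIII), and (C3) follows. In (e) the hypersurface is the sphere itself, for every $s$. □

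## 5. The effect of a jump

The univariate median satisfies (C4) only with $p=1$, but it also violates Cramér's condition. The next result shows that the jump in the estimating function is enough by itself to destroy second-order accuracy.

**Theorem 3.** *Let $k=m=1$, let $X$ be standard normal, and let $\rho(x;\theta)=|x-\theta|+\frac12(x-\theta)^2$. Then* (C1)–(C4) *hold with $p=1$. However, for some compact interval $\mathcal I\subset(0,1)$,*

$$\liminf_{n\to\infty}\,n^{1/2}\sup_{\alpha\in\mathcal I}|\mathrm{pr}(\theta_0\leqslant\hat u_\alpha)-\alpha|>0.$$

Thus $p=1$ is the exact threshold for second-order accuracy of the calibrated percentile method over the class defined by (C1)–(C4).

## Appendix

The central step, Lemma A3, shows that a smooth perturbation can be inserted in the estimating equation at negligible cost. Lemma A4 turns this into an expansion that is valid at every level of resampling, and the theorems follow by comparing levels.

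Several ingredients are borrowed. Convexity replaces entropy conditions, as in Niemiro (1992). Lemma A2 uses the blocking device for $U$-statistics found in Bickel et al. (1986). Lemma A4 adapts the dyadic argument of Young (1936) and the leave-one-out argument of Stein (1972). The notation $\prec$ follows Erdős et al. (2013).

### *Notation and preliminary bounds*

After an affine change of parameter, we may assume that $\theta_0=0$, that $\theta^\circ$ is the first coordinate, and that $g=-mA^{-1}\psi_1(\cdot,0)$ has identity covariance matrix. Write vectors as $t=(t^\circ,t^\perp)$, and let $\iota_1,\ldots,\iota_k$ be the coordinate vectors. When $k=1$, integrals over $t^\perp$ are omitted.

Put $P_0=P$. For $j=1,2,3$, let $P_j$ be the empirical distribution of $n$ draws from $P_{j-1}$, and let $n^{-1/2}\hat t_j$ be the corresponding estimator. Put $\hat t_0=0$ and

$$\nu_j=n^{1/2}(P_j-P),\qquad G_j=\nu_j-\nu_{j-1},\qquad Z_j=\nu_jg.$$

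Powers of measures denote product measures. Conditioning on the first $j$ samples, $\mathcal F_j$, is indicated by $E_j$ and $\mathrm{pr}_j$.

Fix a sufficiently small $\epsilon\leqslant(p-1)/4$, and set

$$L=n^\epsilon,\qquad\ell=Ln^{-1/2},\qquad\delta=n^{-p/4}\geqslant n^{-1/2}.$$

A quantity is *negligible* if it is $O(n^{-D})$ for all $D$. Write $Y\prec a$ if $\mathrm{pr}(|Y|>n^\eta a)$ is negligible for every $\eta>0$. Write $Y=O_*(a)$ if $Y\prec L^Ca$, for an exponent $C$ that does not depend on $\epsilon$ or $p$. Since $\epsilon$ is arbitrary, it suffices to prove that the errors in Theorem 1 are $O_*(\delta^2)$.

Bounds involving $t$, $x$ or a bounded $y$ are meant to hold simultaneously in those arguments. By Markov's inequality, a negligible event has negligible conditional probability, outside another negligible event. All the variables that we integrate have moments of polynomial order, so such events will be ignored. The letter $F$ denotes a fixed envelope with all moments finite, also when its arguments are repeated.

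We have $\nu_j=n^{-1/2}\sum_iN_i(\delta_{X_i}-P)$, where $\delta_{X_i}$ is a point mass, the multiplicities $N_i$ are independent of the data, and $\max N_i\prec1$. For nonrandom functions $f$ of one argument and $f_r$ of $r$ arguments, bounded by $F$, conditioning on the $N_i$ gives

$$\begin{gathered}\nu_jf\prec\{(P+P_1)f^2\}^{1/2},\qquad P_j|f|\prec P|f|+n^{-1},\\ \nu_j^2f_2\prec(P^2f_2^2)^{1/2}+E|f_2(X,X)|+n^{-1/2},\qquad\nu_j^rf_r\prec1.\end{gathered}\tag{A1}$$

The first bound follows from symmetrisation and Hoeffding's inequality, and the second from Rosenthal's inequality. The last two follow from the decoupling and Khintchine inequalities for degenerate $U$-statistics (de la Peña & Giné, 1999, Ch. 3), with Rosenthal's inequality applied to the sum of squares. Also, by truncating $F$ at $n^\eta$, we may insert a factor $F$ in a moment, or raise its order, at the cost of a factor $\prec1$ and a negligible term.

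Let $\varphi$ be convex, with a subgradient $\dot\varphi$, and let $c=3k^{1/2}$. Any two subgradients at points within $\lambda$ of $\theta$ differ by at most

$$C\sum_{i=1}^k\iota_i^{\rm T}\{\dot\varphi(\theta+c\lambda\iota_i)-\dot\varphi(\theta-c\lambda\iota_i)\}.\tag{A2}$$

To see this, subtract a supporting affine function at $\theta$. The result is nonnegative, and is at most $c\lambda$ times the displayed sum at each point $\theta\pm c\lambda\iota_i$. The same bound then holds on their convex hull, which contains the ball of radius $3\lambda$, and (A2) follows. Note that (A2) is linear in $\dot\varphi$.

The smoothing that follows is only a device of proof. Let $\zeta$ be a smooth even density on the unit ball, and let $[t]$ be the point nearest to $t$ in the ball of radius $L$. Define

$$\psi_t=\int\psi(\cdot\,;n^{-1/2}[t]+n^{-2}v)\zeta(v)\,dv,$$

$$r_t^0=-mA^{-1}P^{m-1}\psi_t-g,\qquad h_t^0=-\tbinom m2A^{-1}P^{m-2}\psi_t.$$

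Define $h$ like $h_t^0$, but from $\psi(\cdot\,;0)$; both vanish if $m=1$. These families are Lipschitz in $t$ with constant $n^2F$. A union bound over a grid therefore makes (A1) hold simultaneously in $t$, for them and their increments, with $n^{-1}$ added on the right.

Expanding $P_j^m=(P+n^{-1/2}\nu_j)^m$ and using (C2), we obtain, for $\|t\|\leqslant L$,

$$-n^{1/2}A^{-1}P_j^m\psi_t=Z_j-t+R_j^0(t)+O_*(\delta^2).\tag{A3}$$

Here, for a vector $B$ of quadratic forms,

$$R_j^0(t)=n^{-1/2}B([t])+\nu_jr_t^0+n^{-1/2}\nu_j^2h_t^0.$$

Let $R_{j,\lambda}$ be the convolution of $R_j^0$ with $\lambda^{-k}\zeta(\cdot/\lambda)$. Let $R_j$, $r_t$ and $h_t$ denote convolutions at $\lambda=\ell$. With

$$\omega_\lambda(t)=\max_j\sup_{\|u-t\|\leqslant\lambda}\|R_j^0(u)-R_j^0(t)\|,$$

we have $\|R_{j,\lambda}-R_j^0\|\leqslant\omega_\lambda$ and $\|\nabla R_{j,\lambda}\|\leqslant C\omega_\lambda/\lambda$.

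Inliers make some errors large at a few values of $t$, so we need bounds that vary with $t$. Call a function $\mathcal E(t)\geqslant\delta^2$, determined by the original data, a *margin* if

$$\mathcal E(t)=O_*(n^{-1/2}),\qquad\mathcal E(u)\leqslant(1+n^{1/2}\|u-t\|)^{k+1}\mathcal E(t).\tag{A4}$$

Call it *linear* if $\mathcal E(t)=\delta^2+n^{1/2}P_1b_t$, where the nonrandom functions $0\leqslant b_t\leqslant L^CF$ satisfy the second inequality in (A4), and $Pb_t=O_*(n^{-1/2}\delta^2)$. Put

$$\bar{\mathcal E}(x)=\int_{\|s\|\leqslant L}\mathcal E(x,s)\,ds.$$

Up to factors $O_*(1)$, linear margins are preserved by addition, by convolution with a finite measure, by passing to $\bar{\mathcal E}(t^\circ)$, and by fixing $t$ at a nonrandom value.

**Lemma A1.** *We have $R_j^0=O_*(\delta)$, and $\omega_{3\lambda}/\lambda\prec L^{-1}$ for $\ell\leqslant\lambda\leqslant2$. There is a linear margin $\mathcal E_0$ such that*

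$$\omega_{3\ell}(t)+\sum_\lambda\lambda^{-1}\omega_{3\lambda}(t)^2=O_*\{\mathcal E_0(t)\},\tag{A5}$$

*the sum being over $\lambda=\ell,2\ell,4\ell,\ldots\leqslant2$. Moreover $\hat t_j\prec1$, and*

$$\hat t_j=Z_j+R_j(\hat t_j)+O_*\{\mathcal E_0(\hat t_j)\}.\tag{A6}$$

*Proof.* The function $\psi_1(x,\cdot)$ is a subgradient of a convex function. Let $e_\lambda(x,t)$ be the diameter of the set of all its subgradients at points within $2\lambda n^{-1/2}$ of $n^{-1/2}[t]$. For $n^{-1/2}\leqslant\lambda\leqslant2L$ and $\|u-t\|\leqslant\lambda$, it follows from (A2), (C2) and (C4) that

$$\begin{gathered}\|r_u^0-r_t^0\|\leqslant Ce_\lambda(\cdot,t),\qquad Pe_\lambda^p\leqslant C(\lambda n^{-1/2})^p,\\ P\|(h_u^0-h_t^0)(x,\cdot)\|\leqslant Ce_{c\lambda}(x,t),\qquad E\|(h_u^0-h_t^0)(X,X)\|\leqslant C\lambda n^{-1/2}.\end{gathered}\tag{A7}$$

The bounds with $t=0$ apply also to $r_u^0$ and $h_u^0-h$. By (A1),

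$$n^{-1/2}\nu_j^2(h_u^0-h_t^0)\prec n^{-3/4}\lambda^{1/2}+n^{-1}.\tag{A8}$$

Hence $R_j^0=O_*(\delta)$ and, for $\ell\leqslant\lambda\leqslant6$,

$$\omega_\lambda(t)\prec L\delta\lambda^{p/2}+\{P_1e_\lambda(\cdot,t)^2\}^{1/2}\prec L\delta\lambda^{p/2}+n^{-1/2}.$$

The last step is uniform in $t$, because $e_\lambda(\cdot,t)\leqslant e_{2\lambda}(\cdot,u)$ at a nearby grid point $u$. Since $L\delta\ell^{p/2-1}\leqslant L^{-1}$, the bound on $\omega_{3\lambda}/\lambda$ follows.

For any $e\geqslant0$, separating the values that exceed $n^{1/2}\delta^2$ gives

$$(P_1e^2)^{1/2}\leqslant\delta^2+n^{1/2}P_1\min(e,n^{-1/2}\delta^{-2}e^2).$$

Let $b_t$ be the convolution, in $t$, of $n^{k/2}(1+n^{1/2}\|t\|)^{-k-1}$ with

$$\min(e_{4\ell},n^{-1/2}\delta^{-2}e_{4\ell}^2)+n^{-1/2}\sum_\lambda\lambda^{-1}e_{4\lambda}^2.$$

Now $Pe_\lambda^2\prec\delta^2\lambda^p$, and $\sum\lambda^{p-1}$ is bounded because $p>1$. Thus $Pb_t=O_*(n^{-1/2}\delta^2)$, and by (A1) we obtain a linear margin. It satisfies (A5), since $e_{3\lambda}(\cdot,t)\leqslant e_{4\lambda}(\cdot,u)$ for $\|u-t\|\leqslant n^{-1/2}$.

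Finally, apply (A2) to the $j$th objective function with radius $n^{-2}$, and average its centre with respect to $\zeta$. In view of (A3), every subgradient at $n^{-1/2}t$, with $\|t\|\leqslant L/2$, equals

$$n^{-1/2}A[t-Z_j-R_j(t)+O_*\{\mathcal E_0(t)\}].$$

Its inner product with $t$ is positive when $\|t\|=L/2$, because $Z_j\prec1$. So minimisers exist and lie inside that sphere, and taking the zero subgradient gives (A6). □

### *Inserting a smooth perturbation*

**Lemma A2.** *Let $Q=P_{j-1}$ and $Y=G_jf+G_j^2f_2$, where $f,f_2$ are $\mathcal F_{j-1}$-measurable, $Q|f|\leqslant a$ and $|f_2|\leqslant aF$. If $L\leqslant\|\tau\|\leqslant n$ and $L^2a\leqslant\min(\|\tau\|,n^{1/2})$, then $E_{j-1}\exp(i\tau^{\rm T}G_jg+iY)$ is negligible, uniformly in these choices.*

*Proof.* For independent $X,X'$ drawn from $Q$, and some $c_1>0$,

$$E|\sin[\tfrac12v^{\rm T}\{g(X)-g(X')\}]|\geqslant c_1\min(\|v\|,1)\qquad(\|v\|\leqslant n^{1/2}).\tag{A9}$$

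For small $v$, use $|\sin y|\geqslant|y|-y^2$ and the convergence of the moments of $g$ under $Q$. For other $v$, use $|\sin y|\geqslant\sin^2y$, condition (C3), and the bound $(Q-P)\exp(iv^{\rm T}g)\prec n^{-1/2}$, which is uniform in $v$ by a grid argument.

Centre $f_2$ in each argument, and absorb the diagonal part of $G_j^2f_2$ into $f$. Then $Q|f|\leqslant2a$. Put $\tau_1=\min(n^{-1/2}\|\tau\|,1)$ and $\chi=Q\exp\{in^{-1/2}(\tau^{\rm T}g+f)\}$. By (A9), the Lipschitz property of the sine and Jensen's inequality,

$$1-|\chi|^2\geqslant2(c_1\tau_1-2an^{-1/2})^2\geqslant c_1^2\tau_1^2.$$

Select a block of $N=\lceil L\tau_1^{-2}\rceil\leqslant n$ observations. Let $Y_1$ be the part of the off-diagonal sum that involves the block. Each $L^r$ norm of $Y_1$ is $\prec a(N/n)^{1/2}\leqslant2L^{-3/2}$.

Expand $\exp(iY_1)$ in a Taylor series with remainder $O(|Y_1|^r)$. Each of the polynomially many products in the main part involves at most $2r$ members of the block. Integrating over the other members gives a factor $|\chi|^{N-2r}$, which is exponentially small in $L$. The remainder has expectation $O(L^{-r})$, and $r$ is arbitrary. □

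By (C2), there is a linear matrix-valued function $J$ such that $P(r_tg^{\rm T})=n^{-1/2}J(t)+O_*(\delta^2)$ for $\|t\|\leqslant L/2$. Define

$$d(x)=J\{g(x)\}+2P\{h(x,\cdot)g^{\rm T}\},\qquad\varsigma=d_{11}+\tfrac12(g^\circ)^2.$$

Let $\xi$ be an independent standard normal $(k-1)$-vector. For a vector-valued function $R$, put

$$\bar R(t)=E_\xi R^\circ(t^\circ,t^\perp+\xi),\qquad\bar{\bar R}(t)=E_\xi\bar R(t^\circ,t^\perp+\xi).$$

A *correction* at level $j$ is a finite sum $\Lambda(t)$ of terms

$$\int R_j^\circ(t+v)\,\mu(dv),\qquad\bar R_j(x_1,t^\perp),\qquad n^{-1/2}y\,\nu_j\varsigma,\qquad n^{-1/2}y.$$

Here $\mu$ is a signed measure with bounded variation and Gaussian tails, $|x_1|\leqslant L/4$, and $y$ is bounded. All three are $\mathcal F_{j-1}$-measurable.

By Lemma A1, $\Lambda=O_*(\delta)$ and $\nabla\Lambda\prec L^{-1}$. Also $\nabla\Lambda=O_*(n^{1/2}\mathcal E)$ for a margin $\mathcal E$ obtained by convolving $\mathcal E_0$. The term $\bar R_j(x_1,t^\perp)$ has gradient $O_*(\delta)$. Furthermore,

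$$R_j(t)=R_{j-1}(t)+G_j(r_t+2n^{-1/2}\nu_{j-1}h_t)+n^{-1/2}G_j^2h_t.\tag{A10}$$

By (A1) and (A7), $P_{j-1}\|r_t\|=O_*(n^{-1/2})$, and $\nu_{j-1}h_t(X_i,\cdot)\prec1$ for each $i$. So, apart from $\mathcal F_{j-1}$-measurable terms, $\Lambda(t)$ and the components of $R_j(t)$ have the form of $Y$ in Lemma A2, with $a=L^{C_0}n^{-1/2}$ for some $C_0$.

Put $M=L^{C_0+4}$ and $K(z)=M^kK_0(Mz)$. Here $K_0$ is even, and its Fourier transform is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Then $K$ and $\nabla K$ are $O_*(1)$, and $K(z-Z_j)$ is negligible and rapidly decreasing for $\|z\|>L/10$.

We say that an event $\mathcal A$ *has data* $(\Lambda,x,\mathcal E)$ at level $j$ if the following hold:

- $x$ is $\mathcal F_{j-1}$-measurable, with $|x|\leqslant L/4$;
- $\mathcal E$ is a margin, linear if $j=1$, and $\nabla\Lambda=O_*(n^{1/2}\mathcal E)$;
- for some $C$, and outside a negligible event, $\mathcal A$ coincides with $\{Z_j^\circ+\Lambda(\hat t_j)\leqslant x\}$ whenever the two sides of this inequality differ by more than $L^C\mathcal E(\hat t_j)$.

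**Lemma A3.** *Let $\mathcal A$ have data $(\Lambda,x,\mathcal E)$, and let $t(s)$ solve $t=(x-\Lambda(t),s)+R_j(t)$. Then*

$$\begin{aligned}\mathrm{pr}_{j-1}(\mathcal A)={}&E_{j-1}\int_{z^\circ\leqslant x}K(z-Z_j)\,dz-E_{j-1}\int K\{(x,s)-Z_j\}\Lambda\{t(s)\}\,ds\\&+O_*\Big[E_{j-1}\int_{\|s\|\leqslant L/2}\mathcal E\{t(s)\}\,ds\Big].\end{aligned}\tag{A11}$$

*Proof.* Outside a negligible event, $R_j$ and $\Lambda$ have Lipschitz constants at most $L^{-1/2}$. So $t(s)$ is well defined, as is the solution $\Theta(z)$ of $t=z+R_j(t)$. On the exceptional event take $t(s)=(x,s)$.

Let $\xi_0,\xi_1,\ldots$ be independent standard normal variables, with $\xi_0$ scalar and the rest $k$-variate. Set $u_0=0$ and

$$u_i(z)=z+R_j\{u_{i-1}(z)\}+n^{-1/2}\xi_i\qquad(1\leqslant i\leqslant i_0=\lceil2+1/\epsilon\rceil).$$

By contraction, $u_{i_0}(z)-\Theta(z)\prec n^{-1/2}$. By (A6), $\hat t_j-\Theta(Z_j)=O_*(n^{-1/2})$. Put $\Lambda^\pm=\Lambda\pm L^{C_1}\mathcal E$ and

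$$I^\pm(z)=I[\,x-n\leqslant z^\circ+\Lambda^\pm\{u_{i_0}(z)\}+Mn^{-1}\xi_0\leqslant x\,].$$

For large enough $C_1$, (A4) and the bound on $\nabla\Lambda$ give $I^+(Z_j)\leqslant I(\mathcal A)\leqslant I^-(Z_j)$.

The added margin does not disturb the form required by Lemma A2. For $j\geqslant2$ it is $\mathcal F_{j-1}$-measurable. For $j=1$ it contributes a linear term with $L^{C_1}Pb_t=o(n^{-1/2})$, provided that $\epsilon$ is small.

We claim that, up to a negligible error,

$$E_{j-1}I^\pm(Z_j)=E_{j-1}\int K(z-Z_j)I^\pm(z)\,dz.\tag{A12}$$

Average $I^\pm(z)$ over the $\xi_i$, using $u_1,\ldots,u_{i_0}$ as variables of integration. The region where some $\|u_i\|>n$ contributes negligibly to both sides. For fixed $u$, the integrand is a product of normal densities and a normally smoothed indicator. It therefore has the Fourier representation

$$\int c_u(v)\exp\Big[i\tau^{\rm T}z+i\sum_{l=1}^{i_0}v_l^{\rm T}R_j(u_{l-1})+iv_0\Lambda^\pm(u_{i_0})\Big]dv,\qquad\tau=v_0\iota_1+\sum_{l=1}^{i_0}v_l.$$

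The coefficient $c_u$ is $\mathcal F_{j-1}$-measurable, and

$$|c_u(v)|\leqslant n\exp\Big(-\tfrac12M^2n^{-2}v_0^2-\tfrac12n^{-1}\sum_{l\geqslant1}\|v_l\|^2\Big).$$

We may thus restrict to $|v_0|\leqslant Ln/M$ and $\|v_l\|\leqslant Ln^{1/2}$ for $l\geqslant1$. Convolution with $K$ changes only the terms with $\|\tau\|\geqslant M$. For these, Lemma A2 applies with

$$a=CL^{C_0}\{L+n^{-1/2}\min(\|\tau\|,Ln/M)\},$$

since then $L^2a\leqslant\min(\|\tau\|,n^{1/2})$ for large $n$. The remaining domain of integration has polynomial volume, and (A12) follows.

Now fix the samples and $s$. The function $y\mapsto y+\Lambda\{\Theta(y,s)\}$ has slope between $\frac12$ and $2$. It equals $x$ at $y(s)=x-\Lambda\{t(s)\}$, where $\Theta=t(s)$.

For $|y|\leqslant L$, the indicator $I^\pm(y,s)$ can differ from $I\{y\leqslant y(s)\}$ only if $y-y(s)=O_*[\mathcal E\{\Theta(y,s)\}]$. By the two parts of (A4), this forces first $y-y(s)=O_*(n^{-1/2})$, and then $y-y(s)=O_*[\mathcal E\{t(s)\}]$. Integrate over $y$ in (A12), and expand about $y=x$ with error $O_*(\delta^2)$. Both choices of sign give (A11). □

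### *An expansion at each level*

The next lemma involves a vector $\pi_0$ of even quadratic polynomials, depending only on $P$ and $\rho$. Define

$$R_j^w(t)=R_{j-1}(t)+n^{-1/2}\{J(t-Z_{j-1})w+(\nu_{j-1}d)w+\pi_0(w)\}.$$

Let $\Lambda^w$ be obtained from $\Lambda$ on replacing $R_j$ by $R_j^w$, and $\nu_j\varsigma$ by $\nu_{j-1}\varsigma+w^{\rm T}P(\varsigma g)$.

**Lemma A4.** *Let $\mathcal A$ have data $(\Lambda,x,\mathcal E)$ at level $j$. Suppose that one of the following holds:*

(i) $\Lambda=R_j^\circ$ *and* $\mathcal E=\mathcal E_0$;

(ii) $\nabla\Lambda=O_*(\delta)$ *and $\mathcal E$ does not depend on $t$*;

(iii) $j=1$;

(iv) $\delta=\ell$.

*Then, with $a=x-Z_{j-1}^\circ$ and $w=(a,\xi)$,*

$$\begin{aligned}\mathrm{pr}_{j-1}(\mathcal A)=\Phi\Big[&a-n^{-1/2}\{\tfrac12a\,\nu_{j-1}(g^\circ)^2+\tfrac16(a^2-1)P(g^\circ)^3\}\\&-E_\xi\Lambda^w(Z_{j-1}+w)\Big]+O_*\{E_{j-1}\bar{\mathcal E}(x)\}.\end{aligned}\tag{A13}$$

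*When $j=1$ the error is $O_*(\delta^2)$.*

*Proof.* We first show that $t(s)$ may be replaced by $(x,s)$ in (A11), at a cost within the stated error. The two points differ by $O_*(\delta)$. So case (ii) is immediate, and case (iv) follows from (A4) and the bound on $\nabla\Lambda$.

In case (i), put

$$f_\lambda(s)=R_{j,\lambda}^\circ(x,s),\qquad v_\lambda(s)=R_{j,\lambda}^\perp(x,s),\qquad K_1(s)=K\{(x,s)-Z_j\}.$$

Let $\varphi_\lambda$ be the inverse of $s\mapsto s-v_\lambda(s)$. It is a diffeomorphism with Jacobian close to $1$, and $t(s)=(x,\varphi_\ell(s))$. A change of variable therefore deals with the last term of (A11). It remains to bound $I_\ell$, where

$$I_\lambda=\int K_1(s)[f_\lambda\{\varphi_\lambda(s)\}-f_\lambda(s)]\,ds.$$

For $1\leqslant\lambda\leqslant2$, both $\nabla f_\lambda$ and $\varphi_\lambda(s)-s$ are $O_*(\delta)$, so $I_\lambda=O_*(\delta^2)$. For smaller $\lambda$,

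$$\begin{aligned}I_\lambda-I_{2\lambda}={}&\int K_1\{f_{2\lambda}(\varphi_\lambda)-f_{2\lambda}(\varphi_{2\lambda})\}\,ds\\&+\int(f_\lambda-f_{2\lambda})\{K_1(s-v_\lambda)\det(I-\nabla v_\lambda)-K_1(s)\}\,ds.\end{aligned}$$

By contraction, $\|\varphi_\lambda-\varphi_{2\lambda}\|\leqslant4\omega_{2\lambda}(x,\varphi_\lambda)\leqslant\lambda$. The first integrand is therefore $O_*\{\lambda^{-1}\omega_{3\lambda}(x,\varphi_\lambda)^2\}$. The second is $O_*\{\omega_{2\lambda}(\delta+\omega_\lambda/\lambda)\}$, evaluated at $(x,s)$. Summing over dyadic $\lambda$ and using (A5), we obtain $I_\ell=O_*\{\bar{\mathcal E}_0(x)\}$.

In case (iii), fix $z=(x,s)$. Write $\Lambda(t)=\nu_1f_t+\Lambda_2(t)$, where $f_t$ collects the terms arising from $r_t$. Then $\Lambda_2=O_*(n^{-1/2})$. By (A8), its increments over distances $O_*(\delta)$ are $O_*(n^{-3/4}\delta^{1/2})=O_*(\delta^2)$.

Put $l_t=r_t-f_t\iota_1$, and from now on centre $f_t$ and $l_t$ under $P$. Let $u$ solve $u=z+\nu_1l_u$. Let $u_1$ solve the same equation with the summand for $X_1$ deleted. In either case take the value $z$ if the map concerned has Lipschitz constant exceeding $\frac12$. This has negligible probability, by the bounds in Lemma A1 and because one summand has gradient at most $Cn^{-1/2}F/\ell\prec L^{-1}$.

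Then $u$ is symmetric in the data, $u_1$ is independent of $X_1$, and

$$u-t(s)=O_*(n^{-1/2}),\qquad\|u-u_1\|\leqslant2n^{-1/2}\|l_{u_1}(X_1)\|\prec n^{-1/2}.$$

By (A4), symmetry and independence,

$$E\mathcal E\{t(s)\}=O_*[\delta^2+n^{1/2}E\{b_{u_1}(X_1)\}]=O_*(\delta^2).$$

Also $\Lambda\{t(s)\}-\Lambda(z)=\nu_1(f_u-f_z)+O_*[\mathcal E\{t(s)\}]$. By symmetry again, it suffices to bound

$$n^{1/2}E[K(z-Z_1)\{f_u(X_1)-f_z(X_1)\}].\tag{A14}$$

Let $p'=p/(p-1)$. By (A7) and Minkowski's inequality, uniformly in $t$,

$$\Big\|\sup_{\|v-t\|\leqslant\ell}\|\nabla f_v\|\Big\|_{L^p(P)}=O(n^{-1/2}),\qquad\|l_t\|_{L^{p'}(P)}=O_*(n^{-(p-1)/2}).$$

The second bound uses truncation and $P\|l_t\|^p=O_*(n^{-p/2})$. Hölder's inequality, given $u_1$, shows that replacing $u$ by $u_1$ in (A14) costs $O_*(n^{-p/2})=O_*(\delta^2)$. Next deleting $X_1$ from $Z_1$ costs

$$O_*[E\{\|g(X_1)\|\,|f_{u_1}(X_1)-f_z(X_1)|\}]=O_*(n^{-1/2}\delta).$$

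What remains has mean zero. This completes the replacement in all four cases.

To evaluate the resulting expectations, put $Q=P_{j-1}$ and $W=G_jg$. For $\|\tau\|\leqslant2M$, factorising over the observations and applying Taylor's theorem gives

$$E_{j-1}e^{i\tau^{\rm T}W}=e^{-\|\tau\|^2/2}[1+n^{-1/2}\{\tfrac12\nu_{j-1}(i\tau^{\rm T}g)^2+\tfrac16P(i\tau^{\rm T}g)^3\}]+O_*(n^{-1}),$$

$$E_{j-1}(e^{i\tau^{\rm T}W}G_jf)=e^{-\|\tau\|^2/2}\mathrm{cov}_Q(f,i\tau^{\rm T}g)+O_*[n^{-1/2}Q\{|f|(1+\|g\|)^2\}],$$

$$E_{j-1}(e^{i\tau^{\rm T}W}G_j^2h_t)=e^{-\|\tau\|^2/2}[E\tilde h(X,X)-E\{\tilde h(X_1,X_2)\,\tau^{\rm T}g(X_1)\,\tau^{\rm T}g(X_2)\}]+O_*(n^{-1/2}).$$

Here $\tilde h$ is $h$ centred in both arguments under $P$, and (A7) has been used to replace $h_t$ by $h$. By (A1) and (A7), for $\|t\|\leqslant L/2$,

$$\mathrm{cov}_Q(r_t+2n^{-1/2}\nu_{j-1}h_t,\,g)=n^{-1/2}\{J(t-Z_{j-1})+\nu_{j-1}d\}+O_*(\delta^2).$$

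Indeed, changing $Q$ to $P$ costs $O_*(n^{-1/2}\delta)$. So does changing $h_t$ to $h$, because $x\mapsto P\{(h_t-h)(x,\cdot)g^{\rm T}\}$ has $L^2(P)$ norm $O_*(\delta)$.

Now use (A10) and Fourier inversion, defining $\pi_0$ by inversion of the third formula. With $w=z-Z_{j-1}$, and $\phi_k$ the standard normal density on $\mathbb R^k$, we obtain

$$E_{j-1}\{K(z-Z_j)\Lambda(z)\}=\phi_k(w)\Lambda^w(z)+O_*(\delta^2).$$

Inversion of the first formula evaluates the first term of (A11). Integrating, and absorbing the terms of size $O_*(\delta)$ into the argument of $\Phi$, gives (A13). □

### *Proof of Theorem* 1

*Part* (a). Put $H_j(x)=\mathrm{pr}_j(\hat t_{j+1}^\circ\leqslant x)$. By (A6), this event has data $(R_{j+1}^\circ,x,\mathcal E_0)$, and so does the event with strict inequality. By case (i) of Lemma A4, both $H_j(x)$ and $H_j(x-)$ equal

$$\Phi[a-\bar R_j(x,Z_j^\perp)-n^{-1/2}\{a\,\nu_j\varsigma+\pi_1(a)\}]+O_*\{E_j\bar{\mathcal E}_0(x)\}.\tag{A15}$$

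Here $a=x-Z_j^\circ$, and $\pi_1$ is an even quadratic not depending on $j$.

When $j=0$, $\bar R_0(x,0)$ equals $n^{-1/2}E_\xi B^\circ(x,\xi)+O_*(n^{-1})$, and the expectation is also an even quadratic. This proves (a) for $|x|\leqslant L/4$. The tails are negligible because $\hat t_1\prec1$.

*Part* (b). Let $q_j(y)$ be the $\Phi(y)$-quantile of $H_j$, for $j=1,2$ and bounded $y$. By (A15), the event $\{q_j(y)<x\}$ coincides with

$$Z_j^\circ+\bar R_j(x,\hat t_j^\perp)+n^{-1/2}\{y\,\nu_j\varsigma+\pi_1(y)\}\leqslant x-y,\tag{A16}$$

unless the two sides differ by $O_*\{\bar{\mathcal E}_0(x)\}$. We have replaced $a$ by $y$ in the $n^{-1/2}$ term, and $Z_j^\perp$ by $\hat t_j^\perp$. Near equality, each change costs $O_*(\delta^2)$.

Take $x=\hat t_{j-1}^\circ$ and apply case (ii) of Lemma A4. The value of $a$ in (A13) is now $-y+R_{j-1}^\circ(\hat t_{j-1})$, with the error in (A6).

The random terms of order $n^{-1/2}$ in (A13) are $\frac12a\,\nu_{j-1}(g^\circ)^2$, $a\,\nu_{j-1}d_{11}$ and $y\,\nu_{j-1}\varsigma$. Their sum is $(a+y)\nu_{j-1}\varsigma=O_*(\delta)$, so they can be dropped. The argument of $J$ is $O_*(\delta)$ plus a vector of independent normal variables. Hence all other terms of that order combine into a nonrandom polynomial $\pi_2(y)$, the same for $j=1$ and $j=2$. Writing $DR=R^\circ-\bar{\bar R}$, we find that

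$$\mathrm{pr}_{j-1}\{q_j(y)<\hat t_{j-1}^\circ\}=\Phi\{-y+DR_{j-1}(\hat t_{j-1})-n^{-1/2}\pi_2(y)\}+\text{error}.\tag{A17}$$

The error is $O_*(\delta^2)$ for $j=1$, and $O_*\{\mathcal E_0(\hat t_1)+\bar{\mathcal E}_0(\hat t_1^\circ)\}$ for $j=2$.

Put $z_\alpha=\Phi^{-1}(\alpha)$. The left side of (A17) is monotone in $y$, so the case $j=2$ gives

$$\Phi^{-1}(\hat\beta)=z_\alpha+DR_1(\hat t_1)-n^{-1/2}\pi_2(z_\alpha)+O_*\{\mathcal E_0(\hat t_1)+\bar{\mathcal E}_0(\hat t_1^\circ)\}.$$

Substitute this for $y$ in (A16), with $j=1$ and $x=0$. Noncoverage then has data at level $1$, with threshold $-z_\alpha$ and a linear margin. Its correction is the one used for (A17) at $y=z_\alpha$, plus

$$DR_1(t)-n^{-1/2}\pi_2(z_\alpha).$$

Apply case (iii) of Lemma A4. The operator $D$ commutes with translations and annihilates affine functions, so it maps quadratics to constants. On $\|t\|\leqslant L/2$, the function $R_1^w$ is $R_0$ plus an affine function, and $R_0$ is quadratic. Hence $DR_1^w(t)=DR_0(0)$ throughout the relevant range, up to a negligible error.

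The added correction therefore subtracts $DR_0(0)-n^{-1/2}\pi_2(z_\alpha)$ from the argument of $\Phi$ in (A17) with $j=1$. What remains is $\Phi(-z_\alpha)+O_*(\delta^2)$, which proves (b).

*Part* (c). The assertion about $\hat u_\alpha$ follows from (b). For $\hat v_\alpha$, take $p=2-4\epsilon$, so that $\delta=\ell$. Inverting (A16) and using (A4) gives

$$q_j(y)=Z_j^\circ+y+\bar R_j(\hat t_j+y\iota_1)+n^{-1/2}\{y\,\nu_j\varsigma+\pi_1(y)\}+O_*\{\bar{\mathcal E}_0(\hat t_j^\circ+y)\}.$$

Let $\kappa=\Phi^{-1}(\frac34)$ and $\hat\sigma_j=\{q_j(\kappa)-q_j(-\kappa)\}/(2\kappa)$. Rescaling the interquartile range in this way does not alter $\hat v_\alpha$. Since $\pi_1$ is even, $\hat\sigma_j=1+\Sigma_j(\hat t_j)$ to within a linear margin at $\hat t_j$, where

$$\Sigma_j(t)=\frac{\bar R_j(t+\kappa\iota_1)-\bar R_j(t-\kappa\iota_1)}{2\kappa}+n^{-1/2}\nu_j\varsigma.$$

The event $\{\hat t_j^\circ-\hat t_{j-1}^\circ\leqslant y\hat\sigma_j\}$ thus has correction $R_j^\circ-y\Sigma_j$ and threshold $\hat t_{j-1}^\circ+y$. Apply case (iv) of Lemma A4. The random terms of order $n^{-1/2}$ now sum to $(a-y)\nu_{j-1}\varsigma=O_*(\delta)$. The conditional probability is therefore

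$$\Phi\{y+D_yR_{j-1}(\hat t_{j-1})+n^{-1/2}\pi_3(y)\},\tag{A18}$$

where $\pi_3$ is a polynomial not depending on $j$, and

$$D_yR(t)=R^\circ(t)-\bar R(t+y\iota_1)+\frac y{2\kappa}\big[\bar{\bar R}\{t+(y+\kappa)\iota_1\}-\bar{\bar R}\{t+(y-\kappa)\iota_1\}\big].$$

The error in (A18) is $O_*(\delta^2)$ for $j=1$. For $j=2$ it is $O_*$ of a sum of linear margins evaluated at $\hat t_1$ and $\hat t_1+y\iota_1$.

Put $y_0=-z_\alpha$. By (A18) with $j=2$, and (A4), the bootstrap critical value is

$$y_0-D_{y_0}R_1(\hat t_1)-n^{-1/2}\pi_3(y_0),$$

to within a linear margin at $\hat t_1$. Noncoverage therefore has threshold $y_0$ and correction

$$R_1^\circ-y_0\Sigma_1+D_{y_0}R_1+n^{-1/2}\pi_3(y_0).$$

The operator $D_y$ also commutes with translations and annihilates affine functions. As in (b), the last two terms cancel the last two terms in (A18) with $j=1$. This leaves $\Phi(y_0)+O_*(\delta^2)$, as required. □

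### *Proof of Theorem* 3

The conditions are easily verified. Take $\psi$ to be the left derivative,

$$\psi(x,\theta)=\theta-x+2I(x<\theta)-1,$$

and let $\epsilon>0$ be small. Let $\theta$ be either $0$ or $\hat\theta$, so that $n^{1/2}\theta\prec1$. Put $f=\psi(\cdot,\theta)$, $s_j^2=\mathrm{var}_{P_j}(f)$ and $T_j=n^{1/2}P_jf/s_j$. The estimator at level $j$ is less than $\theta$ exactly when $P_jf>0$.

Outside a set of mass $O_*(n^{-1/2})$ under each $P_j$, the function $f$ differs from $\psi(\cdot,0)$ by the constant $\theta$. So (A9) holds for $f$, and by symmetry its third cumulant is $O_*(n^{-1/2})$.

Repeat the proofs of Lemmas A2–A4 with $g$ replaced by $f$, standardised under $P_{j-1}$, and with $R_j=0$, $\delta=n^{-1/2}$ and $\mathcal E=n^{-1}$. This gives the classical expansions for a mean and a Studentised mean, whose $n^{-1/2}$ terms are multiples of the third cumulant. Thus

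$$\mathrm{pr}_j(P_{j+1}f>0)=\Phi(T_j)+O_*(n^{-1}),\qquad\mathrm{pr}_{j-1}(T_j\leqslant y)=\Phi(y-T_{j-1})+O_*(n^{-1}).\tag{A19}$$

We use the second formula for bounded $y$, with $(j,\theta)=(1,0)$ or $(2,\hat\theta)$. The percentile limit at level $j$, with nominal coverage $\Phi(y)$, covers $\theta$ exactly when the first probability in (A19) is less than $\Phi(y)$.

For $\theta=\hat\theta$, put $U=-nP_1f$, so that $0\leqslant U\leqslant2$. By (A19),

$$\Phi^{-1}(\hat\beta)=z_\alpha-n^{-1/2}U/s_1+O_*(n^{-1}).$$

Here $s_1<2$ outside a negligible event, since $E(|X|+1)^2<4$. Let $T$ denote $T_1$ for $\theta=0$. Then (A19) gives

$$\alpha-\mathrm{pr}(\theta_0\leqslant\hat u_\alpha)\geqslant\mathrm{pr}(z_\alpha-\tfrac13n^{-1/2}<T\leqslant z_\alpha,\ U\geqslant1)-O_*(n^{-1}).\tag{A20}$$

If $\sum_{i\geqslant2}\psi(X_i,X_1)\in[-1,0]$, then $\hat\theta=X_1$ and $U\geqslant1$. Given $X_1$, with $|X_1|\leqslant n^{-1/2}$, this event has probability at least a constant multiple of $n^{-1/2}$, by the same expansion for a mean. Its unconditional probability is therefore at least a constant multiple of $n^{-1}$.

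The corresponding events for $X_1,\ldots,X_n$ are disjoint, so $\mathrm{pr}(U\geqslant1)$ is bounded away from zero. Since $T$ is tight, so is $\mathrm{pr}(U\geqslant1,|T|\leqslant z_0)$ for a large fixed $z_0$. Integrating (A20) over $|z_\alpha|\leqslant z_0+1$ now gives a lower bound of order $n^{-1/2}$, and the theorem follows. □
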